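# Coverage of Exponentially Weighted Quantile Trackers in Arbitrarily Varying Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The QEWA algorithm of Hammer, Yazidi and Rue tracks the $q$ quantile of a data stream with a generalized exponentially weighted average (EWA). It uses a step size $\lambda$ for the quantile and a step size $\gamma$ for two conditional expectations. We ask what fraction of the observations falls below the estimate when the distribution changes arbitrarily with time.

For every stream in $[0,1]$ with conditional densities bounded by $K$, we prove that the long-run fraction is within $\frac{1+2\lambda}{1-\gamma}\cdot\frac{K\gamma}{2\lambda}$ of $q$. No stationarity, independence or slow drift is assumed, and the constant $1/2$ cannot be improved. The idealized algorithm that knows the conditional expectations can remain miscalibrated even as $\lambda\to0$. When location and scale move slowly around a closed curve, the error accumulated per cycle is proportional to the hyperbolic area inside the curve. Finally, we give a generalized EWA that stores two numbers and has coverage error $O(1/N)$ after $N$ observations.

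## 1 Introduction

This paper studies what an incremental quantile estimator delivers when the distribution of the data never settles. Suppose that an estimate of the 90% quantile serves as an alarm threshold. The user then expects about 10% of the observations to exceed it, however the stream evolves. We call the fraction of observations at or below the current estimate the *coverage*.

Hammer, Yazidi and Rue [1] proposed the QEWA algorithm, which has the form

$$Q_{n+1}=(1-b_n)Q_n+b_nx_n. \tag{1}$$

The weight $b_n$ depends on which side of $Q_n$ the observation $x_n$ falls, and on running estimates of the conditional expectations on the two sides. The tuning parameters carry no units, and the estimate is always an average of the starting value and the data.

QEWA was designed for changing distributions. However, the convergence theorem in [1] assumes a stationary stream, known conditional expectations and a vanishing step size. The usual argument for coverage under drift does not fill this gap, because it needs each step to be a multiple of $q-I(x_n\le Q_n)$. The steps in Eq. (1) are proportional to $x_n-Q_n$, so summing them balances the sizes of the residuals and does not count them.

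We show that the counting is done by the *estimates* of the conditional expectations. This has four consequences.

- The worst-case coverage error is governed by the ratio $\gamma/\lambda$. We bound it for all step sizes and show that the bound is asymptotically exact (Theorems 1 and 2).
- With the true conditional expectations in place of the estimates, the error need not vanish as $\lambda\to0$ (Theorem 3).
- For slow cycles of location and scale, the error is a hyperbolic area (Theorem 4).
- A different choice of $b_n$ removes the long-run error (Theorem 5).

Section 2 reviews earlier work. Section 3 treats arbitrary streams, Section 4 treats slow cycles, and Section 5 presents the new weights. The proofs are in the appendices.

## 2 Related Work

Incremental quantile estimators include those of Tierney [2] and of Yazidi and Hammer [3]. Hammer et al. [4] monitor the coverage of such estimators in order to tune the step size. We know of no earlier coverage guarantee for QEWA.

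Coverage under arbitrary drift is the subject of online conformal prediction. Gibbs and Candès [5] and Angelopoulos, Candès and Tibshirani [6] use the update $Q_{n+1}=Q_n+\eta\,(q-I(x_n\le Q_n))$. It has coverage error $O(1/N)$ on every bounded sequence. When it is applied directly to the data, $\eta$ must be chosen in the units of the data. Liu, Dobriban and Orabona [7] dispense with the step size and obtain error $O(\sqrt{\log N/N})$.

The closest result to Theorem 1 is Theorem 2 of Angelopoulos, Barber and Bates [8]. It allows varying $\eta_n$ in the same update and bounds the error by the total variation of $1/\eta_n$. We borrow their summation by parts. The new ingredients are an identity that makes it applicable to QEWA and a sharp bound on the variation of the inverse of an EWA.

Wu et al. [9] and Dupuy et al. [10] let the size of the residual influence the step. Their guarantees either retain an additive indicator term in the update or require a further hypothesis on the realized errors. Eq. (1) has no such term. Unlike the guarantees above, ours assume bounded conditional densities, which is the smoothed adversary model of Haghtalab, Roughgarden and Shetty [11]. Remark 1 shows that every estimator of the form (1) needs some restriction on the stream.

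Asymmetric weighting of residuals defines expectiles [12]. Efron [13] and Taylor [14] choose the asymmetry to match a desired frequency. Section 5 combines their idea with the feedback of [5].

Atarmla [15] computes the excess alarm rate of the additive update on a linear ramp. Theorem 4 shows that such excesses fail to cancel around a closed curve once the step adapts to the scale. This is analogous to the geometric phase in stochastic pumps [16].

## 3 Coverage of QEWA in Dynamically Varying Data Streams

Fix $q,\lambda,\gamma\in(0,1)$ and let $p=1-q$. Write

$$\xi_n=x_n-Q_n,\qquad \xi_n^{\pm}=\max(\pm\xi_n,0),\qquad I_n=I(x_n\le Q_n),$$

and let $\Delta$ denote the forward difference. Let $A_n=\widehat\mu_n^+-Q_n$ and $B_n=Q_n-\widehat\mu_n^-$ be the distances from $Q_n$ to the estimated conditional expectations. In these variables, the algorithm in Section 4 of [1] reads

$$
\begin{aligned}
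\Delta Q_n&=\lambda\left(a_n\xi_n^+-(1-a_n)\xi_n^-\right),\\
\Delta A_n&=\gamma\left(\xi_n^+-(1-I_n)A_n\right),\\
\Delta B_n&=\gamma\left(\xi_n^--I_nB_n\right),
\end{aligned}
\tag{2}
$$

where

$$u_n=\frac q{A_n}+\frac p{B_n},\qquad a_n=\frac{q}{A_nu_n}.$$

As in the definition of $b_n$ in [1], the current observation selects the weight.

We call a stream *$K$-regular* if $x_n\in[0,1]$ and the conditional distribution of $x_n$ given the past $\mathcal F_n$ has a density bounded by $K$. This distribution may change at every step and may depend on the state of the algorithm. Eq. (2) commutes with changes of location and scale, so in general $K$ is the range of the data times the largest density.

We take a deterministic initial state with $Q_0\in[0,1]$ and $A_0,B_0\in(0,1]$. The state then remains in these sets. Define

$$D_N=\sum_{n=0}^{N-1}(q-I_n).$$

This is the surplus of observations above the estimate, and the coverage is $q-D_N/N$.

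The first line of Eq. (2) gives $u_n\Delta Q_n/\lambda=q\xi_n^+/A_n-p\xi_n^-/B_n$. Eliminating $\xi_n^\pm$ with the other two lines, we get

$$q-I_n=\frac{u_n\Delta Q_n}{\lambda}-\frac1\gamma\left(q\frac{\Delta A_n}{A_n}-p\frac{\Delta B_n}{B_n}\right). \tag{3}$$

This identity holds for every sequence of observations, and it leads to our main bound.

**Theorem 1.** *Let $W_N=u_0+\sum_{n<N}(\Delta u_n)^+$. For every sequence in $[0,1]$,*

$$|D_N|\le\left(\frac1\lambda+2\right)W_N+\frac2\gamma\log W_N. \tag{4}$$

*For every $K$-regular stream, $E|D_N|$ is at most the right side of Eq. (4) with $W_N$ replaced by $u_0+\frac{K\gamma N}{2(1-\gamma)}$. Moreover,*

$$\limsup_{N\to\infty}\frac{|D_N|}{N}\le\frac{1+2\lambda}{1-\gamma}\cdot\frac{K\gamma}{2\lambda}\qquad\text{almost surely.} \tag{5}$$

The proof is in Appendix A. The bound (5) does not depend on $q$ or on how fast the distribution changes. It also does not require a small $\lambda$.

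Let $\mathcal E(\lambda,\gamma,K)$ be the smallest number that can replace the right side of Eq. (5) for all $K$-regular streams and all initial states.

**Theorem 2.** *For all $K\ge1$ and $r>0$, every limit point of $\mathcal E(\lambda,r\lambda,K)$ as $\lambda\to0$ lies between*

$$\frac{Kr}{2}\left(1-\frac{9}{\sqrt K}-\frac{2\sqrt{Kr}}{(pq)^2}\right)\qquad\text{and}\qquad\frac{Kr}2 .$$

The proof is in Appendix B. The ratio of the two bounds tends to one as $K\to\infty$ and $Kr\to0$. Thus the constant $1/2$ is optimal for every $q$. In particular, reducing both step sizes at a fixed ratio does not remove the error. The experiments in [1] favored a small ratio $\gamma/\lambda$, and the two theorems give a reason for that choice in terms of coverage.

*Remark 1:* On an increasing sequence that starts above $Q_0$, every rule of the form (1) with $0\le b_n\le1$ has coverage zero. No nontrivial guarantee can therefore hold for all bounded sequences.

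*Remark 2:* Unbounded streams are covered over finite horizons. If $Q_0$ and the observations span an interval of length at most $R$, where $R\ge\max(A_0,B_0)$, then Eq. (4) holds with $RW_N$ in place of $W_N$. The bound on $EW_N$ in Appendix A uses only the density bound.

### 3.1 Connection to the Estimator with Known Conditional Expectations

The theorem in [1] concerns the first line of Eq. (2) with the true values

$$A_n=E(\xi_n\mid \xi_n>0,\mathcal F_n),\qquad B_n=E(-\xi_n\mid\xi_n\le0,\mathcal F_n).$$

Its expected step is $\lambda\,(q-P(x_n\le Q_n\mid\mathcal F_n))/u_n$. Errors made while the distribution is wide therefore receive more weight than errors made while it is narrow. This causes a lasting bias.

**Theorem 3.** *Let $q=1/2$ and $Q_0\in(0,1)$. Let the observations be independent on $[0,1]$, with density $1$ at even times and density $2x$ at odd times. There is $\delta>0$ such that, for all sufficiently small $\lambda$, the estimator with known conditional expectations satisfies $\liminf_N ED_N/N\ge\delta$.*

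The proof is in Appendix C. This stream is 2-regular, so by Theorem 1 the error of QEWA on it tends to zero with $\gamma/\lambda$. Slowly updated estimates thus give better coverage than the exact values.

## 4 Slowly Varying Location and Scale

We now compute the error for a natural family of independent streams. Let $X,X_0,X_1,\ldots$ be independent and identically distributed, with finite variance and a bounded continuous density $f$. Assume that $f(Q^*)>0$ at the $q$ quantile $Q^*$, and put

$$\kappa=pq\left(\frac1{E(X-Q^*)^+}+\frac1{E(X-Q^*)^-}\right).$$

For the median of a standard normal distribution, $\kappa=\sqrt{\pi/2}$.

Let $(\mu,\sigma):[0,1]\to\mathbb R\times(0,\infty)$ be a closed, piecewise continuously differentiable curve. The stream

$$x_n=\mu(\lambda n/T)+\sigma(\lambda n/T)X_n$$

goes around the curve in $N=\lfloor T/\lambda\rfloor$ steps.

**Theorem 4.** *Fix $r>0$ and let $\gamma=r\lambda$. Start QEWA at the true quantile and conditional expectations of $x_0$. For every sufficiently large $T$, $\lambda D_N$ converges in probability as $\lambda\to0$ to a number $d(T)$, and*

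$$d(T)=\kappa\oint\frac{d\mu}{\sigma}+O(1/T).$$

The proof is in Appendix D. For a simple counterclockwise curve, Green's theorem gives

$$\oint\frac{d\mu}\sigma=\iint\frac{d\mu\,d\sigma}{\sigma^2},$$

which is the enclosed area in the hyperbolic upper half-plane.

Each cycle therefore produces about $\kappa/\lambda$ surplus exceedances per unit of area. The leading term does not depend on $\gamma$ or on the duration of the cycle. A stream that rises while calm and falls while volatile is undercovered, and the reversed cycle is overcovered. The normal streams in [1] have constant $\sigma$, so they enclose no area.

## 5 A Generalized EWA with Exact Long-Run Coverage

By Eq. (3), the state of QEWA records the surplus $D_n$ only approximately. This suggests storing the surplus itself. We keep the first line of Eq. (2), discard $A_n$ and $B_n$, and use

$$a_n=\frac1{1+\exp(-\gamma D_n)},\qquad D_{n+1}=D_n+q-I_n,\qquad D_0=0. \tag{6}$$

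The estimator still has the form (1) and still commutes with changes of location and scale. It stores only $Q_n$ and $D_n$.

In [5, 6], a large surplus forces the next observation to be covered. No value of $D_n$ can force this here, so a different argument is needed. Let $q_*=\min(p,q)$.

**Theorem 5.** *Apply Eq. (6) to a $K$-regular stream, with any $\lambda,\gamma\in(0,1)$.*

*(i) For every $N$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|D_N|\le\frac1\gamma\log\frac{32K}{q_*^2}+\frac{8K}{q_*\lambda}+1+\log\frac{10}{q_*\delta}.$$

*Hence the expected absolute coverage error is $O(1/N)$, and the coverage converges to $q$ almost surely.*

*(ii) If the observations are independent with a common distribution function $F$, then*

$$\limsup_{N\to\infty}\frac1N\sum_{n<N}E\left(F(Q_n)-q\right)^2\le\frac{K(K\lambda+\gamma/4)}{q_*}.$$

The proof is in Appendix E. Part (ii) shows that on a static stream the estimate itself approaches the quantile as the step sizes decrease, whatever their ratio.

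*Remark 3:* The new weights also keep the steps proportional to the error after a very large jump. Suppose that $x_n=M>Q_0$ for all $n$.

- Under Eq. (6), $a_n$ increases, so $M-Q_n\le(1-\lambda a_0)^n(M-Q_0)$.
- Under QEWA, $B_n=B_0$ and $A_n\ge\gamma\xi_{n-1}\ge\gamma\xi_n$ for $n\ge1$. Since $a_n\le qB_n/(pA_n)$, every step after the first is at most $\lambda qB_0/(p\gamma)$.

To come within a fixed distance of $M$, the new rule needs $O(\log M)$ steps, while QEWA needs at least a constant times $M$.

## 6 Closing Remarks

We have shown that QEWA has nearly correct coverage under arbitrary drift when $K\gamma/\lambda$ is small, and that the leading constant in its worst-case error is $1/2$. The guarantee comes from estimating the conditional expectations slowly. The remaining error can be removed without leaving the class of generalized EWAs.

Coverage is an average over time, and it does not bound the distance to the current quantile at a given instant. Also, Theorem 2 is sharp only for small $\lambda$, large $K$ and small $K\gamma/\lambda$. We have not determined the exact worst-case error outside this regime.

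## Appendix A: Proof of Theorem 1

We use the strong law for martingales: if martingale differences $\varepsilon_n$ satisfy $\sum_{n\ge1}E\varepsilon_n^2/n^2<\infty$, then their averages tend to zero almost surely. The following lemma supplies the moment condition.

**Lemma 1.** *For a $K$-regular stream, $\sum_{n<N}Eu_n=O(N)$.*

*Proof.* Choose $k\ge1$ such that

$$\frac{k\lambda p}{8K}-\frac{4K}{(1-\gamma)^2}\ge1,$$

and let $G_n=e^{kQ_n}/A_n^2$. Suppose first that $A_n\le\gamma e^{-k}/2$, so that $2kA_n\le1/e$. There are three cases.

- If $\xi_n\le0$, then $G_{n+1}/G_n\le\exp(-k\lambda pA_n|\xi_n|)$, because $1-a_n=pA_n/(qB_n+pA_n)\ge pA_n$.
- If $\xi_n\ge2A_n$, then $A_{n+1}/A_n\ge1+\gamma\xi_n/(2A_n)\ge1+e^k\xi_n\ge e^{k\xi_n}$. Thus $G_{n+1}/G_n\le e^{-k\xi_n}$, and the bound of the first case holds again.
- If $0<\xi_n<2A_n$, then $G_{n+1}/G_n\le2/(1-\gamma)^2$. This case has conditional probability at most $2KA_n$.

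We have $e^{-y}\le1-y/2$ on $[0,1]$, and the density bound gives $E(|\xi_n|\mid\mathcal F_n)\ge1/(4K)$. By the choice of $k$,

$$E(G_{n+1}\mid\mathcal F_n)\le(1-A_n)G_n\le G_n-1/A_n.$$

If instead $A_n>\gamma e^{-k}/2$, then $G_{n+1}$ and $1/A_n$ are bounded by constants. Hence $E\Delta G_n\le C-E(1/A_n)$ for all $n$. Summing gives $\sum_{n<N}E(1/A_n)\le G_0+CN$.

The reflection $x\mapsto1-x$, which exchanges $p$ with $q$ and $A_n$ with $B_n$, gives the same bound for $B_n$. ∎

*Proof of Theorem 1.* We sum Eq. (3) and treat its two terms separately. Summation by parts gives

$$\sum_{n<N}u_n\Delta Q_n=u_NQ_N-u_0Q_0-\sum_{n<N}Q_{n+1}\Delta u_n\ge-W_N.$$

The same computation for $1-Q_n$ shows that the sum is at most $W_N$.

For the second term, let $\psi_n=q\log A_n-p\log B_n$. We have $0\le y-\log(1+y)\le y^2/(1+y)$ for $y>-1$, and $|\Delta A_n|\le\gamma$. Therefore

$$0\le\frac{\Delta A_n}{A_n}-\Delta\log A_n\le\frac{(\Delta A_n)^2}{A_nA_{n+1}}\le\gamma\left|\Delta\frac1{A_n}\right|,$$

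and likewise for $B_n$. At most one of $A_n$ and $B_n$ changes in a step, so

$$\left|q\frac{\Delta A_n}{A_n}-p\frac{\Delta B_n}{B_n}-\Delta\psi_n\right|\le\gamma|\Delta u_n|.$$

Next,

$$\sum_{n<N}|\Delta u_n|=2\sum_{n<N}(\Delta u_n)^++u_0-u_N\le2W_N.$$

For $n\le N$, concavity of the logarithm gives

$$|\psi_n|\le q\log\frac1{A_n}+p\log\frac1{B_n}\le\log u_n\le\log W_N.$$

Together these bounds prove Eq. (4).

It remains to control $W_N$. The quantity $1/A_n$ increases only if $0<\xi_n<A_n$. A small $A_n$ makes the increase large, but it also makes this event unlikely, and the two effects cancel:

$$E\left[\left(\Delta\frac1{A_n}\right)^+\,\Big|\,\mathcal F_n\right]\le K\int_0^{A_n}\frac{\gamma(A_n-\xi)}{(1-\gamma)A_n^2}\,d\xi=\frac{K\gamma}{2(1-\gamma)}.$$

The same holds for $B_n$. Since $p+q=1$,

$$E\left[(\Delta u_n)^+\mid\mathcal F_n\right]\le\frac{K\gamma}{2(1-\gamma)}. \tag{7}$$

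Jensen's inequality in Eq. (4) now gives the bound on $E|D_N|$.

Finally, $(\Delta u_n)^+\le\gamma u_n/(1-\gamma)$. By Eq. (7), the second moment of $(\Delta u_n)^+$ is thus at most a constant times $Eu_n$. Lemma 1 implies $\sum_{n\ge1}Eu_n/n^2<\infty$. The strong law and Eq. (7) give

$$\limsup_N \frac{W_N}{N}\le \frac{K\gamma}{2(1-\gamma)}\qquad\text{almost surely,}$$

and Eq. (5) follows from Eq. (4). ∎

## Appendix B: Proof of Theorem 2

We first state the form of the standard differential equation approximation [17] that we need. Let $P_t$, $0\le t\le T$, be distributions with uniformly bounded second moments. For $x\sim P_t$, put

$$F_t(y)=P(x\le y),\qquad U_t(y)=E(x-y)^+,\qquad L_t(y)=E(x-y)^-.$$

Assume that $[0,T]$ splits into finitely many intervals on which these functions are Lipschitz in $(t,y)$ for bounded $y$. Consider the system

$$Q'=aU-(1-a)L,\qquad A'=r\,(U-(1-F)A),\qquad B'=r\,(L-FB). \tag{8}$$

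Here $F,U,L$ are evaluated at $(t,Q(t))$, and $a,u,\psi$ are the same functions of $(A,B)$ as before. As in Eq. (3), every solution satisfies

$$q-F=uQ'-\psi'/r. \tag{9}$$

**Lemma 2.** *Let $z(t)=(Q,A,B)(t)$ solve Eq. (8) on $[0,T]$ with $A,B>0$. Run QEWA from $z(0)$ with $\gamma=r\lambda$ on independent observations $x_n\sim P_{\lambda n}$, and write $z_n$ for its state. As $\lambda\to0$,*

$$\max_{n\le T/\lambda}|z_n-z(\lambda n)|\to0,\qquad \lambda D_{\lfloor T/\lambda\rfloor}\to\int_0^T(q-F)\,dt$$

*in probability. The convergence is uniform over families with common bounds on $|z|$, $1/A$, $1/B$, the second moments, the Lipschitz constants and the number of intervals.*

*Proof.* Let $H(t,z)$ be the right side of Eq. (8). Stop the algorithm when it leaves a compact tube around the solution in which $A$ and $B$ are bounded away from zero. Until then,

$$z_{n+1}=z_n+\lambda H(\lambda n,z_n)+\lambda\varepsilon_n,$$

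where the $\varepsilon_n$ are martingale differences with bounded variance. By Doob's inequality, the largest partial sum of $\lambda\varepsilon_n$ is $O(\sqrt\lambda)$ in $L^2$.

The points $z(\lambda n)$ satisfy the noiseless recursion up to a total error $O(\lambda)$, and $H$ is Lipschitz in $z$ in the tube. By Gronwall's inequality, the largest deviation up to the stopping time is $O(\sqrt\lambda)$ in $L^2$. Thus the probability of stopping tends to zero.

The same martingale bound for $I_n-F_{\lambda n}(Q_n)$ gives the second limit. All constants depend only on $T$, $r$, $q$ and the listed bounds. ∎

*Proof of Theorem 2.* The upper bound follows from Theorem 1. For the lower bound we may assume that the bracket is positive. Then $K>81$ and $\eta=\sqrt{Kr}<1/2$.

**Step 1: steering the state.** Given a piecewise smooth path $z(t)$, define

$$F=q-uQ'+\psi'/r,\qquad S=1-F,\qquad U=SA+A'/r,\qquad L=FB+B'/r.$$

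Let $P_t$ put mass $S$ uniformly on $(Q,\,Q+2U/S)$ and mass $F$ uniformly on $(Q-2L/F,\,Q)$. Call the path *admissible* if

- $F,S,U,L$ are positive,
- both intervals lie in $[0,1]$, and
- both densities, $S^2/(2U)$ and $F^2/(2L)$, are at most $K$.

An admissible path solves Eq. (8) for these distributions. The last two equations hold by definition, and the first follows from

$$u\,(aU-(1-a)L)=qU/A-pL/B=q-F+\psi'/r=uQ'.$$

A constant path satisfies all the conditions strictly if it lies in the open convex set

$$\Omega=\{A>p/(2K),\ \ B>q/(2K),\ \ 2B<Q<1-2A\}.$$

Hence every sufficiently slow path in a compact subset of $\Omega$ is admissible.

**Step 2: a closed path with large error.** Let $h=4/\sqrt K$ and take

$$A=\frac pK e^{ps},\qquad B=\frac qKe^{qs},\qquad 0\le s\le\eta.$$

Then $\psi$ is constant and $A,B<2/K$. Starting at $(Q,s)=(h,0)$, traverse the rectangle $[h,1-h]\times[0,\eta]$ as follows.

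| Side | Motion | $F$ | $U$ | $L$ |
|---|---|---|---|---|
| $s=0$ | $Q'=pq/u$ | $q-pq$ | $SA$ | $FB$ |
| $Q=1-h$ | $s'=r(\sqrt K-1)$ | $q$ | $\sqrt K\,pA$ | $\sqrt K\,qB$ |
| $s=\eta$ | $Q'=-pq/u$ | $q+pq$ | $SA$ | $FB$ |
| $Q=h$ | $s'=-r/2$ | $q$ | $pA/2$ | $qB/2$ |

On every side, $0<S\le2p$ and $0<F\le2q$. The two densities are at most $p/A\le K$ and $q/B\le K$, and the two intervals have length at most $h$. The path is therefore admissible.

As a function of $s$,

$$u(s)=K\left(\frac qpe^{-ps}+\frac pqe^{-qs}\right)\le\frac K{pq},\qquad -\frac{du}{ds}\ge Ke^{-\eta}.$$

By Eq. (9), the integral of $q-F$ over one circuit is

$$\Gamma=(1-2h)\,(u(0)-u(\eta))\ge(1-2h)K\eta e^{-\eta}.$$

Using $Kr=\eta^2$, the duration of a circuit satisfies

$$\tau\le\frac{2\eta}r+\frac{\eta}{r(\sqrt K-1)}+\frac{2K}{(pq)^2}\le\frac{2\eta}r\left(1+\frac1{\sqrt K}+\frac\eta{(pq)^2}\right).$$

Consequently,

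$$\frac\Gamma\tau\ge\frac{Kr}2\left(1-\frac9{\sqrt K}-\frac{2\eta}{(pq)^2}\right). \tag{10}$$

**Step 3: resetting the state.** Lemma 2 covers only finite horizons, so we need a way to restart. The *reset rule* draws $\xi_n$ uniformly from $[1/16,1/8]$ if $Q_n<1/2$, and from $[-1/8,-1/16]$ otherwise. This rule is $K$-regular.

Let $\epsilon=pq/(4K)$, and start the rule from any state with $A,B\ge\epsilon$. These inequalities are preserved, so $a_n$ and $1-a_n$ are at least $pq\epsilon$. Every step then moves $Q_n$ in the direction of $1/2$ by an amount between $pq\epsilon\lambda/16$ and $\lambda/8$.

The net displacement is at most one. Hence there is a constant $C$, independent of $\lambda$, such that within $\lceil C/\lambda\rceil$ steps each sign of $\xi_n$ occurs at least $5/\gamma$ times. The state then lies in the compact set

$$\mathcal C=[3/8,5/8]\times[1/20,1/6]^2\subset\Omega.$$

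The starting point $(h,p/K,q/K)$ of the closed path also lies in $\Omega$. By Step 1, there is $T_0$ such that the segment from any point of $\mathcal C$ to this starting point is admissible when traversed in time $T_0$.

**Step 4: the stream.** Fix an integer $m$, assume $\gamma\le1/2$, and start with $A_0,B_0\ge\epsilon$. Divide time into blocks of equal length. In each block, first apply the reset rule for $\lceil C/\lambda\rceil$ steps. Then, for $\lfloor(T_0+m\tau)/\lambda\rfloor$ steps, draw from the distributions $P_t$ of the segment followed by $m$ circuits.

If $A_n$ or $B_n$ falls below $2\epsilon$ during the second part, use the reset rule for the rest of the block. Every block then starts with $A,B\ge\epsilon$, and the whole stream is $K$-regular.

The planned paths have $A,B\ge4\epsilon$. By Lemma 2, the probability of abandoning them tends to zero, uniformly over $\mathcal C$. Given the past, the expected contribution of a block to $\lambda D_N$ is therefore at least $m\Gamma-C-T_0-o(1)$. These contributions are bounded, so the strong law gives

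$$\liminf_{N\to\infty}\frac{D_N}N\ge\frac{m\Gamma-C-T_0}{m\tau+C+T_0}-o(1)\qquad\text{almost surely.}$$

Let $\lambda\to0$, then $m\to\infty$, and use Eq. (10). ∎

## Appendix C: Proof of Theorem 3

Let $F_0(y)=y$ and $F_1(y)=y^2$ be the two distribution functions. At $Q_n=y$, the true values of $(A_n,B_n)$ are, respectively,

$$\left(\frac{1-y}2,\ \frac y2\right)\qquad\text{and}\qquad\left(\frac{(1-y)(2+y)}{3(1+y)},\ \frac y3\right).$$

The corresponding values $c_i(y)$ of $1/u_n$ satisfy

$$\frac1{c_0}=\frac1{y(1-y)},\qquad\frac1{c_1}=\frac1{c_0}+\frac1{y(2+y)}.$$

Thus $c_1<c_0$ on $(0,1)$, and each $c_i$ is $y(1-y)$ times a smooth positive function on $[0,1]$. A step has mean $\lambda c_i(1/2-F_i)$ and size at most $C\lambda y(1-y)$.

Define the following smooth functions on $[0,1]$:

$$g=\frac{c_0(1/2-F_0)+c_1(1/2-F_1)}{c_0+c_1},\qquad d=\frac12-\frac{F_0+F_1}2 .$$

We have $g(0)>0>g(1)$, and on $(0,1)$

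$$d-g=\frac{(c_0-c_1)(y-y^2)}{2(c_0+c_1)}>0.$$

Hence $d>0$ at every zero of $g$. By compactness, $d\ge2\delta-C'g^2$ on $[0,1]$ for some $\delta,C'>0$.

Let $V$ be an antiderivative of $-g/(c_0+c_1)$ on $(0,1)$. It is bounded below, and $|V''(y)|\le C''/(y(1-y))^2$. For small $\lambda$, the bound on the step size makes the Taylor remainder in $\Delta V(Q_n)$ uniformly $O(\lambda^2)$. The functions $V'c_i(1/2-F_i)$ are Lipschitz on $[0,1]$, and their sum is $-g^2$. Therefore, for even $n$,

$$E\left[V(Q_{n+2})-V(Q_n)\mid\mathcal F_n\right]=-\lambda g(Q_n)^2+O(\lambda^2).$$

Summing shows that the upper limit of the averages of $Eg(Q_n)^2$ over even $n$ is $O(\lambda)$. For even $n$ we also have

$$E[D_{n+2}-D_n\mid\mathcal F_n]=2d(Q_n)+O(\lambda).$$

It follows that $\liminf_N ED_N/N\ge2\delta-O(\lambda)$. ∎

## Appendix D: Proof of Theorem 4

Let $H_0$ be the right side of Eq. (8) for the fixed distribution of $X$. It is continuously differentiable and vanishes at $y^*=(Q^*,A^*,B^*)$, where

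$$A^*=E(X-Q^*)^+/p,\qquad B^*=E(X-Q^*)^-/q.$$

At this point $u=\kappa$.

We first show that $y^*$ is linearly stable. For a perturbation $(\delta Q,\delta A,\delta B)$, put $v_1=(\delta Q+\delta A)/A^*$ and $v_2=(\delta Q-\delta B)/B^*$. With $f^*=f(Q^*)$, the linearized system is

$$
\begin{aligned}
\delta Q'&=-\frac{pq}\kappa(v_1+v_2),\\
v_1'&=\delta Q'/A^*-rpv_1+rf^*\delta Q,\\
v_2'&=\delta Q'/B^*-rqv_2+rf^*\delta Q.
\end{aligned}
$$

An eigenvalue $\zeta$ with $\operatorname{Re}\zeta\ge0$ would satisfy

$$\zeta+\frac{pq}\kappa\left(\frac{\zeta/A^*+rf^*}{\zeta+rp}+\frac{\zeta/B^*+rf^*}{\zeta+rq}\right)=0.$$

Both fractions have positive real part when $\operatorname{Re}\zeta\ge0$, so there is no such eigenvalue.

Now let $(Q,A,B)$ solve Eq. (8) for the moving distribution, and put $y=(Q-\mu,A,B)/\sigma$. Then $y(0)=y^*$ and

$$y'=H_0(y)-\frac{(\dot\mu,0,0)+\dot\sigma y}{T\sigma},$$

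where dots denote derivatives with respect to the curve parameter.

By linear stability, there is a positive definite quadratic form $V$ in $y-y^*$ such that $dV/dt\le-cV+C\sqrt V/T$ near $y^*$. For large $T$, the solution therefore exists on $[0,T]$ and satisfies $|y-y^*|=O(1/T)$ uniformly.

Lemma 2 and Eq. (9) give the convergence, with

$$d(T)=\int_0^Tu\,dQ-\frac{\psi(T)-\psi(0)}r.$$

The last term is $O(1/T)$ because the curve is closed. Moreover, $Q'$ is $\sigma$ times the first component of $H_0(y)$, which is $O(1/T)$. So $Q$ has total variation $O(1)$. Since $u=\kappa/\sigma+O(1/T)$ and $Q=\mu+\sigma y_1$,

$$\int_0^Tu\,dQ=\kappa\left(\oint\frac{d\mu}\sigma+\int_0^T y_1\frac{d\sigma}\sigma+y_1(T)-y_1(0)\right)+O(1/T).$$

Finally, $y_1=Q^*+O(1/T)$ and $\oint d\sigma/\sigma=0$. All terms in the bracket except the first are thus $O(1/T)$ in total. ∎

## Appendix E: Proof of Theorem 5

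*Part (i).* Let $k=8K/p$ and $\theta=\log(4k/p)$. Put $J_n=I(0<\xi_n<2/k)$, so that $P(J_n=1\mid\mathcal F_n)\le p/4$.

If $\gamma D_n\ge\theta$, then $a_n\ge1/2$ and $1-a_n\le p/(4k)$. In that case,

$$\Delta D_n-\frac k\lambda\Delta Q_n=-p+I(\xi_n>0)-ka_n\xi_n^++k(1-a_n)\xi_n^-\le J_n-\frac{3p}4. \tag{11}$$

Define $Y_0=0$ and $Y_{n+1}=(Y_n+J_n-3p/4)^+$. Let $j\le N$ be the last index with $\gamma D_j<\theta$. If $j<N$, then $D_{j+1}\le\theta/\gamma+1$, and we sum Eq. (11) over $j<n<N$. Since $Q_n\in[0,1]$, this gives

$$D_N\le\frac\theta\gamma+1+\frac k\lambda+Y_N.$$

The same inequality is immediate if $j=N$.

Next,

$$E\left(e^{J_n-3p/4}\mid\mathcal F_n\right)\le e^{(e-1)p/4-3p/4}\le e^{-p/4}.$$

Hence $Ee^{Y_{n+1}}\le1+e^{-p/4}Ee^{Y_n}$, and by induction

$$Ee^{Y_N}\le(1-e^{-p/4})^{-1}\le5/p.$$

By Markov's inequality, $Y_N\le\log(10/(p\delta))$ with probability at least $1-\delta/2$.

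The reflection $x\mapsto1-x$ gives the corresponding bound for $-D_N$, with $q$ in place of $p$. This proves the stated inequality. Integrating the tail gives $\sup_NE|D_N|<\infty$. Taking $\delta=N^{-2}$ and applying the Borel–Cantelli lemma gives $D_N=O(\log N)$ almost surely.

*Part (ii).* Let $U$ and $L$ be as in Appendix B for the distribution $F$, and choose $Q^*\in[0,1]$ with $F(Q^*)=q$. Put $g(a,y)=aU(y)-(1-a)L(y)$, so that the expected step is $\lambda g(a_n,Q_n)$. Define the nonnegative functions

$$R(y)=qU(y)+pL(y),\qquad \Phi(t)=U(Q^*)\log(1+e^t)+L(Q^*)\log(1+e^{-t}).$$

The derivative $R'=F-q$ is $K$-Lipschitz. Also $\Phi'(\gamma D_n)=g(a_n,Q^*)$ and $\Phi''\le1/4$. For $V_n=R(Q_n)/\lambda+\Phi(\gamma D_n)/\gamma$, Taylor's theorem gives

$$E(\Delta V_n\mid\mathcal F_n)\le(F(Q_n)-q)\left(g(a_n,Q_n)-g(a_n,Q^*)\right)+\frac{K\lambda}2+\frac\gamma8 .$$

We have $-\partial_yg=a(1-F)+(1-a)F\ge\min(F,1-F)$, so $g$ decreases in $y$. The density bound and the concavity of $\min(v,1-v)$ then give

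$$|g(a,y)-g(a,Q^*)|\ge\frac1K\left|\int_q^{F(y)}\min(v,1-v)\,dv\right|\ge\frac{q_*}{2K}|F(y)-q|.$$

Consequently,

$$E\Delta V_n\le-\frac{q_*}{2K}E(F(Q_n)-q)^2+\frac{K\lambda}2+\frac\gamma8.$$

Summing over $n<N$ and using $V_N\ge0$ completes the proof. ∎
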